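# A Short Proof That Naïve Bayes Needs Only Segment Borders

Claude

*Autonomous unpublished manuscript*

**Abstract.** A segment of a numerical attribute is a maximal run of values that share one class distribution. Elomaa and Rousu proved that the error of a naïve Bayesian classifier is minimized by a discretization that cuts only between segments. Their proof slides a cut point continuously through a segment and establishes that the error is concave along the way.

We replace this analysis by one exchange: give the whole segment to the interval containing its best-classified value. The proof needs no convexity and no continuous parameter. It holds for any number of classes, attributes, and intervals.

## 1 Introduction

Naïve Bayes is often applied to numerical data by first dividing each value range into intervals. Every gap between two observed values is a possible cut point, so it is useful to know which gaps can be ignored without loss.

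For decision trees this question was taken up by Fayyad and Irani [7] and then by Elomaa and Rousu [4,5]. The latter authors also answered it for Naïve Bayes [6]. They showed that on undiscretized data the prediction can change only at a segment border (their Theorem 1). Their main result is that segment borders also suffice for an error-minimizing discretization (their Theorem 2). This takes a further argument, because an interval may pool several segments, and moving its end changes the estimates on which its predictions rest.

In this paper we prove the main result without following how the predictions change. We hold them fixed, reassign one segment, and retrain afterwards. The result on undiscretized data comes from the same identity that justifies the reassignment. No earlier theorem is used in either proof.

Sect. 2 sets up the classifier. Sect. 3 defines discretizations and their error and discusses earlier arguments. Sect. 4 contains the proofs and explains the scope of the result, and Sect. 5 concludes.

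## 2 Naïve Bayes

Consider a finite training set with attributes $A_1,\dots,A_n$. Let $C$ be the set of classes and $R_i$ the set of values of $A_i$ that occur in it. As in [6], the estimates $\widehat P(c)$, $\widehat P(V)$, $\widehat P(V\mid c)$, and $\widehat P(c\mid V)$, for $c\in C$ and nonempty $V\subseteq R_i$, are relative frequencies. On a box $B=V_1\times\dots\times V_n$, Naïve Bayes predicts the class with the largest score

$$\widehat P(c\cap B)=\widehat P(c)\prod_{j=1}^n\widehat P(V_j\mid c). \tag{1}$$

Ties are broken by a fixed order of the classes.

Each factor $\widehat P(V_j\mid c)$ is additive in $V_j$, so the score of a box is the sum of the scores of its points. Thus (1) defines a single probability distribution on $C\times R_1\times\dots\times R_n$, which does not depend on how values are later grouped.

When an attribute $A_i$ is singled out, a *context* is a box $T=\prod_{j\ne i}V_j$ in the other attributes. We write $\widehat P(T\mid c)=\prod_{j\ne i}\widehat P(V_j\mid c)$. Since $\widehat P(c)\widehat P(V\mid c)=\widehat P(V)\widehat P(c\mid V)$, the score can be written as

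$$\widehat P(c\cap V\times T)=\widehat P(V)\,\widehat P(c\mid V)\,\widehat P(T\mid c). \tag{2}$$

We use $v$ for a single value of $A_i$ and $t$ for a single combination of values of the other attributes.

## 3 Discretizing Continuous Attributes

An *interval* of a numerical attribute $A_i$ is a nonempty set of consecutive values of $R_i$. A *segment* is a maximal interval on which the class distribution $\widehat P(\cdot\mid v)$ is constant. A *segment border* is the gap between two adjacent segments. Segments depend on the training set alone.

A *discretization* $D$ partitions each numerical range into intervals, and its *cut points* are the gaps between them. Nominal attributes keep their values. This divides the instance space into boxes, called *cells*. The error of Naïve Bayes on $D$ is

$$\operatorname{Err}(D)=\sum_{\text{cells }B}\Bigl(\widehat P(B)-\max_{c\in C}\widehat P(c\cap B)\Bigr), \tag{3}$$

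where $\widehat P(B)=\sum_c\widehat P(c\cap B)$. This is the probability of misclassification under (1), and it is the error minimized in the proof of Theorem 2 of [6]. Because Naïve Bayes takes the maximum in each cell, no other labeling of the same cells has a smaller probability of misclassification.

The earlier results on cut points rest on the shape of an evaluation function. Fayyad and Irani [7] showed for entropy that cuts inside class-uniform runs are unnecessary. Elomaa and Rousu extended this to segments [4], and derived the statement for all convex evaluation functions from Jensen's inequality [5]. For Naïve Bayes [6] they place a real number $\ell$ of a segment's examples to the left of a cut. They express each class score as an affine function of $\ell$, prove in a lemma that the upper envelopes on the two sides have a convex sum, and minimize the resulting concave error at an endpoint.

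Our argument draws on another tradition. Reassigning values while predictions are held fixed, and then refitting, is the step of Lloyd's algorithm [8], which Chou [3] applied to partitioning unordered attribute values. Burshtein et al. [2] proved that a minimum-impurity partition can be chosen to depend only on the conditional class distribution. Replacing an uninformative observation by its most favorable value goes back at least to Blackwell [1].

The partitions in [2,3] are not required to respect an order on the attribute, and sending each value to its best part may destroy the intervals. The point of the proof below is that it suffices to choose among the intervals that already meet the segment, and that this choice preserves intervals.

## 4 Decision Boundaries of Naïve Bayes

We treat undiscretized attributes first and then prove the main theorem. The last two subsections concern its scope and are not needed for its proof.

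### 4.1 Boundaries without Discretization

**Theorem 1.** *If two adjacent intervals have the same class distribution, then Naïve Bayes predicts the same class on them in every context. In particular, the decision boundaries of an undiscretized attribute lie on segment borders.*

*Proof.* By (2), the score vectors of two such intervals $V'$ and $V''$ differ only by the positive factor $\widehat P(V')/\widehat P(V'')$. Hence they have the same maximizing classes. ∎

### 4.2 Boundaries in Optimal Discretizations

**Theorem 2.** *For every discretization $D$ there is a discretization $D'$ that cuts only on segment borders, has no more intervals than $D$ in any attribute, and satisfies $\operatorname{Err}(D')\le\operatorname{Err}(D)$. Hence, under any upper bounds on the numbers of intervals, the minimum error of Naïve Bayes is attained with all cut points on segment borders.*

*Proof.* Let $Q$ be a segment of an attribute $A_i$. Label the cells of $D$ by Naïve Bayes, and let $f(v,t)$ be the label of the cell containing $(v,t)$. By (2), the error of this labeling is $\sum_{v\in R_i}\widehat P(v)\,e(v)$, where

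$$e(v)=\sum_t\ \sum_{c\ne f(v,t)}\widehat P(c\mid v)\,\widehat P(t\mid c) \tag{4}$$

is the error rate at the value $v$.

Choose $u\in Q$ with the smallest $e(u)$, and *move all of $Q$ into the interval containing $u$*. Keep the cell labels and discard any emptied intervals.

The result is a discretization. The receiving interval meets $Q$, so their union is an interval. Every other interval lies on one side of $u$, so it can lose only an initial or a final part. No cut point remains inside $Q$, any new cut point is a border of $Q$, and the number of intervals has not grown.

Each $v\in Q$ now has the labels $f(u,\cdot)$, and it has the same class distribution as $u$. By (4), its error rate has become $e(u)\le e(v)$. The rates outside $Q$ are unchanged. So the error has not increased, and relabeling the new cells by Naïve Bayes cannot increase it either.

Do this once for each segment of each numerical attribute. No step creates a cut point inside a segment, so the final discretization is the required $D'$. ∎

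### 4.3 Fixed Contexts, Interval Counts, and Ties

*A fixed context.* The argument in [6] concerns one cut inside $Q$ and counts only the errors within an arbitrary fixed context $T$. Our step gives this local statement as well. Take the cells to be the sets $I\times T$, where $I$ is an interval of $A_i$, and let $t$ range over $T$ in (4). The cut moves to an end of $Q$, the other cuts stay in place, and the error within $T$ does not increase.

The step uses neither the maximality of $Q$ nor the integrality of the counts. It therefore also covers the fractional cuts of [6]. If $Q$ holds $q$ examples and $0<\ell<q$, regard $Q$ as two values of weights $\ell$ and $q-\ell$ with the same class distribution.

*Exactly $k$ intervals.* Suppose that an attribute must have exactly $k$ intervals and has at least $k$ segments, as it must if all its cuts are to lie on borders. If $D'$ has too few intervals, add unused segment borders as cuts. The error does not increase, since the new cells could inherit the old labels.

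*Ties.* One cannot require that *every* optimum cut only on borders. For example, if one class has a majority at every value of a single attribute, then all discretizations have the same error. The proof shows that an interior cut is optimal only through a tie. If $D$ is optimal under given upper bounds, then $e$ is constant on every segment, since otherwise the step would strictly reduce the error. Any interval meeting a segment may then take all of it at no cost.

### 4.4 On the Choice of Error Measure

With one attribute, (3) is the fraction of misclassified training examples. With several attributes the two quantities can differ, and Theorem 2 is false for the latter. The use of (3), here and in [6], is therefore essential.

To see this, let $A_1$ be numerical and $A_2$ nominal, and take the seven examples

$$(1,b,+),\ (2,b,+),\ (2,a,-),\ (3,a,+),\ (3,a,+),\ (3,b,-),\ (3,b,-).$$

The segments of $A_1$ are $\{1\}$ and $\{2,3\}$. We have $\widehat P(a\mid +)=1/2$ and $\widehat P(a\mid -)=1/3$. On the intervals $\{1\}$ and $\{1,2\}$, Naïve Bayes always predicts $+$. On $\{3\}$ and $\{2,3\}$, it predicts $+$ for $a$ and $-$ for $b$.

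The interior cut between 2 and 3 thus misclassifies one example, whereas the border cut misclassifies two and the uncut range three. Under (3) the border cut is the better of the two cuts, with error $5/14$ against $8/21$.

## 5 Conclusion

Under the Naïve Bayes distribution, two values of one segment have the same error rate whenever they receive the same predictions. All values of a segment can therefore follow the best-classified one into its interval. This proves the segment border theorem of Elomaa and Rousu by selecting the least of finitely many numbers, and it removes all the cuts inside a segment in one step.

The argument does not depend on the 0–1 loss. If each term of (4) is weighted by a misclassification cost and the cells receive labels of least expected cost, the same proof applies.

## References

1. Blackwell, D.: Memoryless strategies in finite-stage dynamic programming. Ann. Math. Statist. **35** (1964) 863–865
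2. Burshtein, D., Della Pietra, V., Kanevsky, D., Nádas, A.: Minimum impurity partitions. Ann. Statist. **20** (1992) 1637–1646
3. Chou, P.A.: Optimal partitioning for classification and regression trees. IEEE Trans. Pattern Anal. Mach. Intell. **13** (1991) 340–354
4. Elomaa, T., Rousu, J.: Generalizing boundary points. In: Proc. Seventeenth National Conference on Artificial Intelligence. MIT Press, Cambridge, MA (2000) 570–576
5. Elomaa, T., Rousu, J.: Linear-time preprocessing in optimal numerical range partitioning. J. Intell. Inf. Syst. **18** (2002) 55–70
6. Elomaa, T., Rousu, J.: On decision boundaries of Naïve Bayes in continuous domains. In: Lavrač, N., et al. (eds.): PKDD 2003. Lecture Notes in Artificial Intelligence, Vol. 2838. Springer-Verlag, Berlin Heidelberg (2003) 144–155
7. Fayyad, U.M., Irani, K.B.: On the handling of continuous-valued attributes in decision tree generation. Mach. Learn. **8** (1992) 87–102
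8. Lloyd, S.P.: Least squares quantization in PCM. IEEE Trans. Inf. Theory **28** (1982) 129–137
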